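# The central mean subspace of a normal inverse regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the central mean subspace equals the central subspace if the covariates, given the response, are normal with a constant covariance matrix. In the sliced model, where sliced inverse regression is a maximum likelihood procedure, it is enough that the slice means be distinct. Suppose instead that the conditional means have a non-discrete distribution on a regular analytic curve and that the regression function is not constant. Then the two subspaces can differ only if the curve is invariant under a nonzero translation, as a helix is. Every such curve other than a line gives an example. Finally, consider the models whose conditional means are one-to-one in the response and have a density along a regular analytic curve. Within this class, the regression function determines the whole conditional distribution of the response whenever the curve is neither planar nor translation invariant.

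*Keywords:* Sliced inverse regression; Central mean subspace; Principal fitted components; Identifiability; Translation surfaces

## 1. Introduction

The purpose of dimension reduction in the regression of a response $y$ on a vector $\mathbf x\in\mathbb R^p$ is to replace $\mathbf x$ by its projection on a small subspace. The subspace that is needed depends on what has to be preserved. The *central subspace* $\mathscr S$ is the smallest one that preserves the conditional distribution of $y$ (Cook, 1998). The *central mean subspace* (CMS) $\mathscr V_0$ is the smallest one that preserves $E(y|\mathbf x)$ (Cook and Li, 2002). We always have $\mathscr V_0\subset\mathscr S$. Equality holds when the conditional distribution depends on $\mathbf x$ only through its mean. It fails, for example, when some direction affects only the conditional variance.

Szretter and Yohai (2009) proved that the sliced inverse regression (SIR) algorithm of Li (1991) is a maximum likelihood procedure when the observations of each slice are normal with a common covariance matrix. See also Cook (2007) and Cook and Forzani (2008). Szretter and Yohai take the CMS as the target, and for this purpose they assume a coverage condition. However, the subspace that appears in their likelihood is $\mathscr S$, and in their model the coverage condition says exactly that $\mathscr V_0=\mathscr S$. It is natural to ask whether this has to be assumed. Can a normal inverse regression model have a direction that affects the distribution of $y$ but not its mean?

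The usual way of reaching $\mathscr S$ from conditional means is to combine many transformations of the response. Among the proposals are powers (Yin and Cook, 2002), complex exponentials (Zhu and Zeng, 2006) and indicators (Wang and Xia, 2008). Yin and Li (2011) showed that any sufficiently rich family will do, and that finitely many randomly chosen members eventually suffice. Portier and Delyon (2013) use transformations in a similar way for inverse moments. These results do not say that a single transformation given in advance, such as $y$ itself, is enough.

In this paper we answer the question for the sliced model with distinct means, and for models in which $E(\mathbf x|y)$ has a non-discrete distribution on a regular analytic curve. In the first case $\mathscr V_0=\mathscr S$. In the second case *every* transformation of $y$ with a non-constant regression function recovers $\mathscr S$, unless the curve is invariant under a nonzero translation.

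The exception does occur. Let $\log y$ be standard normal, let $\boldsymbol\varepsilon$ be $\mathrm N_3(\mathbf 0,I)$ and independent of $y$, and put
$$
\mathbf x=(\log y,\ \cos(4\pi\log y),\ \sin(4\pi\log y))'+\boldsymbol\varepsilon. \tag{1}
$$
Then $\mathscr S=\mathbb R^3$, but $E(y^k|\mathbf x)=\exp(kx_1/2+k^2/4)$ for every integer $k$.

We also show that the regression function may determine much more than $\mathscr S$. Among the models in which $E(\mathbf x|y)$ is one-to-one and has a density along a regular analytic curve, it determines the conditional distribution of $y$, provided that the curve is neither planar nor translation invariant.

Section 2 introduces the model and the notation. The results are stated and compared with earlier work in Section 3, and they are proved in the Appendix.

## 2. Normal inverse regression model

Throughout the paper we assume that $E|y|<\infty$ and
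$$
\mathbf x\,|\,y\ \sim\ \mathrm N_p(\boldsymbol\mu(y),\Sigma), \tag{2}
$$
where $\Sigma$ is positive definite and $\boldsymbol\mu$ is a Borel function. In the *sliced model* the real line is divided into intervals $I_1,\dots,I_H$ of positive probability, and $\boldsymbol\mu(y)=\boldsymbol\mu_h$ on $I_h$. In the principal fitted components (PFC) model of Cook (2007), the coordinates of $\boldsymbol\mu$ are linear combinations of known functions, for example polynomials.

Put $\boldsymbol\theta=\boldsymbol\theta(y)=\Sigma^{-1}\boldsymbol\mu(y)$, and let $P_y$ and $P_{\boldsymbol\theta}$ be the distributions of $y$ and $\boldsymbol\theta$. By Bayes' formula, the distribution of $y$ given $\mathbf x$ is proportional to
$$
\exp\{\boldsymbol\theta(y)'\mathbf x-\boldsymbol\theta(y)'\Sigma\boldsymbol\theta(y)/2\}\,P_y(dy). \tag{3}
$$
This distribution is the same at $\mathbf x$ and at $\mathbf x+\mathbf v$ if and only if $\mathbf v'\boldsymbol\theta$ is almost surely constant. Hence $\mathscr S$ is the subspace parallel to the smallest affine manifold that contains $\boldsymbol\theta$ with probability one (see also Theorem 2.1 of Cook and Forzani, 2008). We denote its dimension by $K$.

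Let $\varphi$ be a real function with $E|\varphi(y)|<\infty$. Define
$$
m(\mathbf z)=E(\varphi(y)|\boldsymbol\theta=\mathbf z),\qquad
\nu(d\mathbf z)=e^{-\mathbf z'\Sigma\mathbf z/2}P_{\boldsymbol\theta}(d\mathbf z),
$$
and write $L_\omega(\mathbf x)=\int e^{\mathbf z'\mathbf x}\omega(d\mathbf z)$ for the Laplace transform of a signed measure $\omega$. By (3),
$$
g(\mathbf x)=E(\varphi(y)|\mathbf x)=\frac{L_{m\nu}(\mathbf x)}{L_\nu(\mathbf x)}. \tag{4}
$$
Both transforms converge absolutely on $\mathbb R^p$. We will often use the fact that a signed measure with this property is determined by its transform.

Since $g$ is continuous and $\mathbf x$ has a positive density, the CMS of $\varphi(y)$ exists. We denote it by $\mathscr V_\varphi$. It is contained in $\mathscr S$, and
$$
\mathscr V_\varphi^\perp=\{\mathbf v:\ g(\mathbf x+r\mathbf v)=g(\mathbf x)\text{ for all }\mathbf x\in\mathbb R^p,\ r\in\mathbb R\}.
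$$
The choice $\varphi(y)=y$ gives $\mathscr V_0$. By (4), $\mathscr V_\varphi=\{\mathbf 0\}$ if and only if $m(\boldsymbol\theta)$ is almost surely constant. When $\boldsymbol\mu$ is one-to-one, this happens only if $\varphi(y)$ is almost surely constant.

In the sliced model let $\Psi=\Sigma+\operatorname{cov}(\boldsymbol\mu(y))$ be the covariance matrix of $\mathbf x$. The vectors $\boldsymbol\mu_h-E(\mathbf x)$ span $\Sigma\mathscr S=\Psi\mathscr S$. The coverage condition of Szretter and Yohai (2009) requires that they span $\Psi\mathscr V_0$, so it is equivalent to $\mathscr V_0=\mathscr S$.

By an *analytic curve* we mean a set $\mathscr C=\boldsymbol\gamma(J)$, where $J$ is an open interval, $\boldsymbol\gamma:J\to\mathbb R^p$ is real analytic, $\|\dot{\boldsymbol\gamma}\|=1$, and $\boldsymbol\gamma$ has no analytic extension to a larger interval. A dot denotes a derivative. The curve may be closed or may cross itself. The range of any analytic map on an interval with non-vanishing derivative lies on such a curve, as is seen by taking arc length as the parameter.

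We say that $\boldsymbol\theta$ *has a density on* $\mathscr C$ if it is distributed as $\boldsymbol\gamma(s)$, where $s$ has a density on $J$.

We call $\mathscr C$ a *coil* if it is not a line and $\mathscr C+\mathbf d=\mathscr C$ for some $\mathbf d\ne\mathbf 0$. A circular helix and the graph of the sine function are coils. Lemma 2 in the Appendix shows that the translations preserving a coil are the integer multiples of one vector $\mathbf d$, and that
$$
\boldsymbol\gamma(s+\ell)=\boldsymbol\gamma(s)+\mathbf d,\qquad s\in\mathbb R, \tag{5}
$$
for some $\ell>0$. The subspace spanned by $\mathbf d$ is the *axis* of the coil. Non-singular linear maps preserve analytic curves and coils, so the assumptions below can equally be checked on $\boldsymbol\mu(y)$.

## 3. The central subspace as a central mean subspace

The first theorem covers the sliced model and continuous one-to-one means on a compact range. It does not require differentiability.

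**Theorem 1.** *Assume that (2) holds. Then,*

(a) *If the support of $\boldsymbol\theta$ is compact and $E(y|\boldsymbol\theta=\mathbf z)$ has a version that is continuous and one-to-one on it, then $\mathscr V_0=\mathscr S$. This is the case when $y$ takes its values in a compact set on which $\boldsymbol\mu$ is continuous and one-to-one.*

(b) *In the sliced model, if $\boldsymbol\mu_1,\dots,\boldsymbol\mu_H$ are distinct, then $\mathscr V_0=\mathscr S$.*

(c) *In the sliced model, if no four of the $\boldsymbol\mu_h$ are the vertices of a non-degenerate parallelogram, then every $\mathscr V_\varphi$ is either $\{\mathbf 0\}$ or $\mathscr S$.*

Thus, when the slice means are distinct, the coverage condition follows from the model, and the subspace that SIR estimates by maximum likelihood is the CMS.

**Remark 1.** Some condition on the slice means is needed. Let $y$ be uniform on $(0,8]$, with slices of length one, and let $\Sigma=I$. Take as slice means, in this order,
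$$
(0,0)',\ (0,1)',\ (0,1)',\ (0,0)',\ (1,0)',\ (1,1)',\ (1,1)',\ (1,0)'.
$$
The coordinates of $\boldsymbol\theta$ are independent and $E(y|\boldsymbol\theta)=2+4\theta_1$. Hence $K=2$ and $\dim\mathscr V_0=1$.

Compactness is needed in (a). Let $\Sigma=I$, let $A$ be symmetric with $A-I$ positive definite, and give each $\mathbf z\in\mathbb Z^p$ a probability proportional to $\exp\{-\mathbf z'(A-I)\mathbf z/2\}$. Fix $1\le r\le p$, let $\mathbf e_j$ be the coordinate vectors, and put
$$
y=\sum_{j=1}^r\exp\{\mathbf e_j'A(\mathbf z-\mathbf e_j/2)\}.
$$
Different pairs $(j,\mathbf z)$ give different linear functions of $A$ in the exponent. So for almost every $A$ the map $\mathbf z\mapsto y$ is one-to-one, and we can take its inverse as $\boldsymbol\mu$. Shifting the index of summation in (4) gives $E(y|\mathbf x)=e^{x_1}+\dots+e^{x_r}$. Here $K=p$ and $\dim\mathscr V_0=r$.

For non-discrete distributions on analytic curves, neither compactness nor injectivity is needed, and the possible subspaces can be listed.

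**Theorem 2.** *Assume that (2) holds, that $\boldsymbol\theta$ lies with probability one on an analytic curve $\mathscr C$, and that its distribution is not concentrated on a countable set. Let $E|\varphi(y)|<\infty$. Then,*

(a) *If $\mathscr C$ is not a coil, $\mathscr V_\varphi$ is either $\{\mathbf 0\}$ or $\mathscr S$.*

(b) *If $\mathscr C$ is a coil, $\mathscr V_\varphi$ is $\{\mathbf 0\}$, the axis of $\mathscr C$, or $\mathscr S$.*

(c) *Conversely, take any coil, with $\ell$ and $\mathbf d$ as in (5), any positive definite $\Sigma$, and any $a$ greater than the largest eigenvalue of $\Sigma$. There is a model (2) in which $\boldsymbol\theta$ has a density on this coil, $K\ge2$, $y>0$, and*
$$
E(y^k|\mathbf x)=\exp\{k\,\mathbf d'\mathbf x+k(k-1)a\ell^2/2\}\quad\text{for every integer }k. \tag{6}
$$

**Remark 2.** The proof of (a) uses only two properties of $\mathscr C$. It meets each hyperplane not containing it in a countable set, and it meets each of its nonzero translates in a countable set. An irreducible algebraic curve other than a line has both properties. Indeed, if it met a translate in infinitely many points it would equal that translate, and so it would contain infinitely many points of a line. Therefore the conclusion of (a) holds for every PFC model with a polynomial or trigonometric polynomial basis and a non-discrete response, even if $\dot{\boldsymbol\mu}$ vanishes at some points.

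**Remark 3.** Yin and Li (2011) say that a family of transformations *characterizes* $\mathscr S$ if the corresponding subspaces $\mathscr V_\varphi$ span it. Their Theorem 2.1, which assumes no model, gives this property for families that approximate in $L_2$ every indicator function of $y$. Under the assumptions of Theorem 2(a), with $\boldsymbol\mu$ one-to-one, a single non-constant transformation characterizes $\mathscr S$. One indicator $1(y\le c)$ is enough, although SIR with two slices finds at most one direction. In particular, methods designed for the CMS, such as that of Xia et al. (2002), then have $\mathscr S$ as their target. This is a population statement, and it gives no lower bound on the strength of the individual directions.

In part (c), on the other hand, all the central moment subspaces of Yin and Cook (2002) reduce to the axis. The construction adapts the classical periodic perturbation that preserves the moments of the lognormal distribution (see Heyde, 1963).

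The next theorem shows that for non-planar curves the regression function determines more than a subspace. Consider two models of the form (2), and mark the quantities of the second with a tilde. The curves, the covariance matrices and the distributions of $y$ may all be different. We take $\varphi(y)=y$.

**Theorem 3.** *Assume that $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$ have densities on analytic curves $\mathscr C$ and $\tilde{\mathscr C}$, that $K\ge3$, and that $\mathscr C$ is not a coil. Suppose that the two models have the same non-constant regression function $E(y|\mathbf x)$. Then,*

(a) *There are $\mathbf a\in\mathbb R^p$ and $c>0$ such that $\tilde{\mathscr C}=\mathscr C+\mathbf a$, $\tilde\nu(B+\mathbf a)=c\,\nu(B)$ for every Borel set $B$, and $\tilde m(\mathbf z+\mathbf a)=m(\mathbf z)$ for $\nu$-almost every $\mathbf z$.*

(b) *If $\boldsymbol\mu$ and $\tilde{\boldsymbol\mu}$ are one-to-one, the conditional distribution of $y$ given $\mathbf x$ is the same in both models.*

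**Remark 4.** Earlier results of this type assume that the distribution of $\mathbf x$ given $y$ is known. The standard example is Tweedie's formula, by which the posterior mean of a normal location parameter determines the prior (see Efron, 2011). Other examples can be found in Arnold et al. (1999). In Theorem 3 neither $\boldsymbol\mu$ nor $\Sigma$ is known, and the marginal distribution of $\mathbf x$ is not used.

The proof studies the surface $\mathscr C+\tilde{\mathscr C}$. It uses the classical argument of Lie and Darboux for surfaces that are sums of two curves in two different ways (see Little, 1983; Pereira and Pirio, 2015). We give the part of that argument that we need.

**Remark 5.** Part (b) of Theorem 3 is false for $K=1$, since the regression function of a jointly normal pair $(\mathbf x,y)$ does not determine the residual variance. It is also false for coils. On a circular helix, two values of $a$ in (6) give the same regression function and different conditional variances. We do not know whether it holds for $K=2$. Theorems 1 and 2 have no restriction on $K$.

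The conditional moments in (1) miss two directions. The last theorem shows that the conditional median does not. Subspaces associated with quantiles were studied by Luo et al. (2014) and by Kong and Xia (2014), who combine quantile levels to recover $\mathscr S$.

**Theorem 4.** *Assume that (2) holds, that $y$ takes its values in an open interval $I$ on which it has a positive density, and that $\boldsymbol\mu$ is continuous and one-to-one on $I$. Let $q(\mathbf x)$ be the conditional quantile of $y$ of any fixed order $\kappa\in(0,1)$. Then $\mathscr S$ is the smallest subspace through which $q$ depends on $\mathbf x$.*

## Appendix

Suppose that $\mathscr V_\varphi\ne\mathscr S$, and take a nonzero $\mathbf v\in\mathscr S\cap\mathscr V_\varphi^\perp$. Let $\lambda$ be the image of $\nu$ under $\mathbf z\mapsto\mathbf v'\mathbf z$. Since $\mathbf v\in\mathscr S$, the measure $\lambda$ is not concentrated at one point. Write $\nu=\int\nu_b\,\lambda(db)$, where $\nu_b$ is a probability measure on the hyperplane $\mathbf v'\mathbf z=b$.

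**Lemma 1.** *There is a set $\mathscr B$ of full $\lambda$-measure such that, for $b\in\mathscr B$, the transforms of $\nu_b$ and $m\nu_b$ converge absolutely on $\mathbb R^p$ and*
$$
g=L_{m\nu_b}/L_{\nu_b}. \tag{7}
$$
*Consequently, for $b,c\in\mathscr B$,*
$$
(m\nu_b)*\nu_c=\nu_b*(m\nu_c). \tag{8}
$$

**Proof.** For every positive integer $k$ we have $\int(1+|m(\mathbf z)|)e^{k\|\mathbf z\|}\nu(d\mathbf z)<\infty$. The same then holds with $\nu_b$ in place of $\nu$, for almost every $b$. Fix $\mathbf x$. Since $g(\mathbf x+r\mathbf v)=g(\mathbf x)$, (4) gives
$$
\int e^{rb}\,[L_{m\nu_b}(\mathbf x)-g(\mathbf x)L_{\nu_b}(\mathbf x)]\,\lambda(db)=0\quad\text{for all }r,
$$
and the integral converges absolutely. Hence the bracket vanishes for almost every $b$. Applying this to all $\mathbf x$ with rational coordinates and using continuity, we obtain (7). The two sides of (8) then have the same Laplace transform. $\square$

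**Proof of Theorem 1.** *Proof of* (a): Take $\varphi(y)=y$, let $T$ be the support of $\boldsymbol\theta$, and suppose that $\mathscr V_0\ne\mathscr S$. Choose $b\ne c$ in $\mathscr B$ with $\nu_b(T)=\nu_c(T)=1$. The supports $T_b$ and $T_c$ of these measures are disjoint compact subsets of $T$.

The convex function $\mathbf u\mapsto\max_{\mathbf z\in T_b}\mathbf u'\mathbf z$ is differentiable almost everywhere, and at a point of differentiability the maximizer is unique. The same holds for $T_c$. So there is a $\mathbf u$ with unique maximizers $\mathbf z_b\in T_b$ and $\mathbf z_c\in T_c$.

As $r\to\infty$, the probability measure proportional to $e^{r\mathbf u'\mathbf z}\nu_b(d\mathbf z)$ converges weakly to the point mass at $\mathbf z_b$, and similarly for $c$. By (7) and the continuity of $m$,
$$
m(\mathbf z_b)=\lim_{r\to\infty}g(r\mathbf u)=m(\mathbf z_c).
$$
This is impossible because $m$ is one-to-one.

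In the particular case stated in (a), $y\mapsto\boldsymbol\theta(y)$ is a homeomorphism of a compact set onto its image, and $m$ is its inverse.

*Proof of* (b): The support of $\boldsymbol\theta$ is finite, and $m(\Sigma^{-1}\boldsymbol\mu_h)=E(y|y\in I_h)$ belongs to $I_h$. These values are distinct, so (a) applies.

*Proof of* (c): Suppose that $\mathscr V_\varphi\ne\mathscr S$, and let $b\ne c$ be atoms of $\lambda$. Let $\mathbf z,\mathbf z_1$ be atoms of $\nu_b$ and $\mathbf u,\mathbf u_1$ atoms of $\nu_c$, with $\mathbf z+\mathbf u=\mathbf z_1+\mathbf u_1$. If $\mathbf z\ne\mathbf z_1$, these four points form a parallelogram. It is non-degenerate, since $\mathbf z-\mathbf z_1$ is orthogonal to $\mathbf v$ and $\mathbf u-\mathbf z_1$ is not. Its image under $\Sigma$ is excluded by the hypothesis.

Hence all the sums $\mathbf z+\mathbf u$ are different, and (8) gives $m(\mathbf z)=m(\mathbf u)$. Since $\lambda$ has at least two atoms, $m$ is constant on the support of $\boldsymbol\theta$. $\square$

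**Lemma 2.** (a) *Two analytic curves with uncountably many common points coincide.*

(b) *Let $\mathscr C$ be an analytic curve that is not a line, and let $D=\{\mathbf e:\mathscr C+\mathbf e=\mathscr C\}$. Then $\mathscr C\cap(\mathscr C+\mathbf e)$ is countable for $\mathbf e\notin D$. Moreover, either $D=\{\mathbf 0\}$, or $D=\mathbb Z\mathbf d$ for a vector $\mathbf d\neq\mathbf 0$ satisfying (5).*

**Proof.** (a) The set of pairs with $\boldsymbol\gamma(s)=\tilde{\boldsymbol\gamma}(t)$ is uncountable. So it contains a pair $(s_0,t_0)$ that is the limit of other such pairs $(s_n,t_n)$. Since $\boldsymbol\gamma$ is locally one-to-one, $t_n\ne t_0$ for large $n$.

Near $(s_0,t_0)$, the equation $\dot{\boldsymbol\gamma}(s_0)'\{\boldsymbol\gamma(s)-\tilde{\boldsymbol\gamma}(t)\}=0$ defines an analytic function $s=f(t)$, and $s_n=f(t_n)$ for large $n$. The analytic function $\boldsymbol\gamma(f(t))-\tilde{\boldsymbol\gamma}(t)$ vanishes at these $t_n$, and hence identically. Both curves have unit speed, so
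$$
\boldsymbol\gamma(\epsilon t+c)=\tilde{\boldsymbol\gamma}(t) \tag{9}
$$
near $t_0$, with $\epsilon=\pm1$ and $c$ constant. Neither side can be extended. Therefore they have the same domain and agree on it.

(b) The first assertion follows from (a). If $\mathbf e\in D$ is nonzero, (9) gives $\boldsymbol\gamma(\epsilon t+c)=\boldsymbol\gamma(t)+\mathbf e$ on $J=\epsilon J+c$. If $\epsilon=-1$, then $c/2\in J$, and $t=c/2$ gives $\mathbf e=\mathbf 0$. Hence $\epsilon=1$, $c\ne0$, $J=\mathbb R$, and $c$ is a period of $\dot{\boldsymbol\gamma}$.

Since $\dot{\boldsymbol\gamma}$ is continuous and not constant, its periods form a group $\ell\mathbb Z$ with $\ell>0$. The vector $\mathbf d=\boldsymbol\gamma(s+\ell)-\boldsymbol\gamma(s)$ does not depend on $s$. It belongs to $D$, and $\mathbf e=(c/\ell)\mathbf d$. $\square$

**Proof of Theorem 2.** *Proof of* (a) *and* (b): If $\mathscr C$ is a line, then $K=1$ and there is nothing to prove. Assume that it is not a line and that $\mathscr V_\varphi\ne\mathscr S$.

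The function $\mathbf v'\boldsymbol\gamma$ is analytic and not constant, so each set
$$
F_b=\{\mathbf z\in\mathscr C:\mathbf v'\mathbf z=b\}
$$
is countable. After removing a null set from $\mathscr B$, we have $\nu_b(F_b)=1$ for all $b\in\mathscr B$. The set $\mathscr B$ is uncountable, since otherwise $\boldsymbol\theta$ would be concentrated on a countable set.

Fix $b\in\mathscr B$ and $\mathbf z\in F_b$. Let $\Lambda$ be the additive group generated by the differences of points of $F_b$. This group is countable, and $F_b\subset\mathbf z+\Lambda$. By Lemma 2 the set
$$
N=\bigcup_{\mathbf e\in\Lambda\setminus D}\mathscr C\cap(\mathscr C+\mathbf e)
$$
is countable. Hence there is a $c\in\mathscr B$ with $F_c\cap N=\emptyset$.

Let $\mathbf u$ be an atom of $\nu_c$, and let $\nu^*$ be the restriction of $\nu_c$ to $\mathbf u+\Lambda$. If $\mathbf u_1\in F_c\cap(\mathbf u+\Lambda)$, then $\mathbf u\in\mathscr C\cap(\mathscr C+\mathbf u-\mathbf u_1)$. Since $\mathbf u\notin N$, we get $\mathbf u-\mathbf u_1\in D$. Thus $\nu^*$ is a nonzero measure concentrated on $\mathbf u+D$.

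Restrict both sides of (8) to the coset $\mathbf z+\mathbf u+\Lambda$. Since $\nu_b$ is concentrated on $\mathbf z+\Lambda$, the result is
$$
(m\nu_b)*\nu^*=\nu_b*(m\nu^*).
$$
Taking transforms and using (7), we obtain
$$
g(\mathbf x)=\frac{L_{m\nu^*}(\mathbf x)}{L_{\nu^*}(\mathbf x)}
=\frac{\sum_{\mathbf e\in D}m(\mathbf u+\mathbf e)\,\nu^*(\{\mathbf u+\mathbf e\})\exp(\mathbf e'\mathbf x)}{\sum_{\mathbf e\in D}\nu^*(\{\mathbf u+\mathbf e\})\exp(\mathbf e'\mathbf x)}.
$$
If $D=\{\mathbf 0\}$, this function is constant. If $D=\mathbb Z\mathbf d$, it depends only on $\mathbf d'\mathbf x$. This proves (a) and (b).

*Proof of* (c): Let $s$ have a density on $\mathbb R$ proportional to
$$
\exp\{\boldsymbol\gamma(s)'\Sigma\boldsymbol\gamma(s)/2-as^2/2\}.
$$
Since $\|\boldsymbol\gamma(s)\|\le\|\boldsymbol\gamma(0)\|+|s|$, this function is integrable, and $s$ has finite exponential moments of all orders. Put $y=\exp(a\ell s-a\ell^2/2)$ and $\boldsymbol\mu(y)=\Sigma\boldsymbol\gamma(s)$. Then $K\ge2$, because a coil is not a line.

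By (3), the density of $s$ given $\mathbf x$ is proportional to $\exp\{\boldsymbol\gamma(s)'\mathbf x-as^2/2\}$. We have
$$
y^ke^{-as^2/2}=e^{k(k-1)a\ell^2/2}\,e^{-a(s-k\ell)^2/2},
$$
and, by (5),
$$
\int e^{\boldsymbol\gamma(s)'\mathbf x-a(s-k\ell)^2/2}\,ds=e^{k\mathbf d'\mathbf x}\int e^{\boldsymbol\gamma(s)'\mathbf x-as^2/2}\,ds .
$$
These two identities give (6). $\square$

The same calculation applies to (1), with $s=\log y$, $a=2$, $\ell=1/2$, $\mathbf d=(1/2,0,0)'$, and the response multiplied by $e^{1/4}$.

For Theorem 3 we need to know when a point of $\mathscr C+\tilde{\mathscr C}$ has two representations.

**Lemma 3.** *Let $\mathscr C=\boldsymbol\gamma(J)$ and $\tilde{\mathscr C}=\tilde{\boldsymbol\gamma}(\tilde J)$ be analytic curves, neither of which is contained in a plane. For almost every $(s,t)\in J\times\tilde J$, every solution $(s_1,t_1)$ of*
$$
\boldsymbol\gamma(s)+\tilde{\boldsymbol\gamma}(t)=\boldsymbol\gamma(s_1)+\tilde{\boldsymbol\gamma}(t_1)
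$$
*satisfies*
$$
\mathscr C+\boldsymbol\gamma(s_1)-\boldsymbol\gamma(s)=\mathscr C
\qquad\text{or}\qquad
\mathscr C+\tilde{\boldsymbol\gamma}(t_1)-\boldsymbol\gamma(s)=\tilde{\mathscr C}. \tag{10}
$$

**Proof.** *Step 1: reduction to an analytic identity.* Put $\Phi(s,t)=\boldsymbol\gamma(s)+\tilde{\boldsymbol\gamma}(t)$. We use the fact that an analytic function on a connected open set vanishes either identically or on a null set. In particular, the closed set $Z$ where $\dot{\boldsymbol\gamma}(s)$ and $\dot{\tilde{\boldsymbol\gamma}}(t)$ are parallel is null.

Cover the complement of $Z$ by countably many open sets $U_i$, each with a $2\times p$ matrix $A_i$ such that $A_i\Phi$ is an analytic diffeomorphism of $U_i$ onto an open subset of $\mathbb R^2$. The set $A_i\Phi(Z)$ is null, and so is its inverse image in $U_i$. Therefore $\Phi^{-1}(\Phi(Z))$ is null, and we discard it.

The map $T_i=(A_i\Phi|_{U_i})^{-1}\circ A_i\Phi$ is analytic on the open set where it is defined. On each component of that set, $\Phi\circ T_i-\Phi$ vanishes identically or on a null set. We also discard these countably many null sets.

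Let $P$ be a point that has not been discarded, and suppose that $\Phi(P)=\Phi(P_1)$. Then neither point is in $Z$, $P_1$ belongs to some $U_i$, and $P_1=T_i(P)$. Write $T_i=(\sigma,\tau)$. On a rectangle $R$ around $P$ that is disjoint from $Z$ we have
$$
\boldsymbol\gamma(s)+\tilde{\boldsymbol\gamma}(t)=\boldsymbol\gamma(\sigma(s,t))+\tilde{\boldsymbol\gamma}(\tau(s,t)). \tag{11}
$$
Denoting partial derivatives by subscripts, we get
$$
\dot{\boldsymbol\gamma}(s)=\sigma_s\dot{\boldsymbol\gamma}(\sigma)+\tau_s\dot{\tilde{\boldsymbol\gamma}}(\tau),\qquad
\dot{\tilde{\boldsymbol\gamma}}(t)=\sigma_t\dot{\boldsymbol\gamma}(\sigma)+\tau_t\dot{\tilde{\boldsymbol\gamma}}(\tau). \tag{12}
$$
The two left sides are linearly independent, so the Jacobian of $(\sigma,\tau)$ does not vanish.

*Step 2: one of the four partial derivatives vanishes identically.* Suppose that $\sigma_t\equiv0$. Then $\dot{\tilde{\boldsymbol\gamma}}(t)=\tau_t\dot{\tilde{\boldsymbol\gamma}}(\tau)$, so $\tau_t$ is the constant $1$ or $-1$. Differentiating in $s$ gives $\tau_s\ddot{\tilde{\boldsymbol\gamma}}(\tau)=\mathbf 0$. The zeros of $\ddot{\tilde{\boldsymbol\gamma}}$ are isolated, and hence $\tau_s\equiv0$. In the same way, $\tau_s\equiv0$ implies $\sigma_t\equiv0$.

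In this case (11) becomes
$$
\boldsymbol\gamma(\sigma(s))-\boldsymbol\gamma(s)=\tilde{\boldsymbol\gamma}(t)-\tilde{\boldsymbol\gamma}(\tau(t)),
$$
so both sides are constant. Lemma 2(a) then gives the first alternative of (10).

The same argument shows that $\sigma_s\equiv0$ if and only if $\tau_t\equiv0$. In that case $\tilde{\boldsymbol\gamma}(\tau(s))-\boldsymbol\gamma(s)$ is constant, and we get the second alternative.

*Step 3: the remaining case is impossible.* Suppose that none of the four partial derivatives vanishes identically. Below we replace $R$ several times by a smaller open set, which need not contain $P$. We first arrange that these derivatives do not vanish on $R$.

A generic linear map from $\mathbb R^p$ to $\mathbb R^3$ sends both curves to non-planar curves, and it preserves (11) and (12). Unit speed will not be used again, so we may assume that $p=3$. Define
$$
\xi=\dot\gamma_2/\dot\gamma_1,\qquad \eta=\dot\gamma_3/\dot\gamma_1,
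$$
and define $\tilde\xi,\tilde\eta$ in the same way. Since the curve is not planar, $\xi$ and $\eta$ are meromorphic on $J$, and the point $(\xi,\eta)$ does not stay on a line on any interval. In particular $\xi$ is not constant. The same holds for $(\tilde\xi,\tilde\eta)$.

Let $(\xi_i,\eta_i)$, $1\le i\le4$, be the points
$$
(\xi,\eta)(s),\qquad(\tilde\xi,\tilde\eta)(t),\qquad(\xi,\eta)(\sigma),\qquad(\tilde\xi,\tilde\eta)(\tau).
$$
After shrinking $R$, they are finite and $\xi_1\ne\xi_2$. By (12), the four tangent vectors lie in one plane and no two are parallel. Hence the $\xi_i$ are distinct, and
$$
\eta_i=a\xi_i+b,\qquad 1\le i\le4, \tag{13}
$$
for some analytic functions $a(s,t)$ and $b(s,t)$.

Differentiating (13) for $i=1,2$ gives
$$
(\dot\eta(s)-a\dot\xi(s))\,ds=\xi_1\,da+db,\qquad
(\dot{\tilde\eta}(t)-a\dot{\tilde\xi}(t))\,dt=\xi_2\,da+db .
$$
If the coefficient of $ds$ vanished identically, then $a$, and hence $b$, would depend only on $s$. The point $(\tilde\xi,\tilde\eta)$ would then stay on a line. The coefficient of $dt$ is treated in the same way. So we may assume that both coefficients are nonzero. Then $(a,b)$ are local coordinates, and we let them range over a small rectangle with center $(a_0,b_0)$.

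Let $X_i$ and $Y_i$ be the first two coordinates of the four vectors $\boldsymbol\gamma(s)$, $\tilde{\boldsymbol\gamma}(t)$, $-\boldsymbol\gamma(\sigma)$, $-\tilde{\boldsymbol\gamma}(\tau)$. Then $dX_i\ne0$, $dY_i=\xi_i\,dX_i$, and locally $\xi_i$ and $\eta_i$ are functions of $X_i$ alone. By (13),
$$
dX_i=c_i(\xi_i\,da+db),\qquad\text{where}\quad \frac1{c_i}=\frac{d\eta_i}{dX_i}-a\frac{d\xi_i}{dX_i}. \tag{14}
$$
The last expression is not zero because $\xi_i\,da+db\ne0$. By (11), $\sum X_i=\sum Y_i=0$, and therefore
$$
\sum c_i=\sum c_i\xi_i=\sum c_i\xi_i^2=0. \tag{15}
$$

Consider the rational function of a new variable $r$,
$$
Q(r;a,b)=\sum_{i=1}^4\frac{c_i}{r-\xi_i}.
$$
It has four simple poles, and by (15) it is $O(r^{-4})$ at infinity. So $F=1/Q$ is a polynomial of degree four in $r$, with coefficients analytic in $(a,b)$.

For fixed large $r$, each form $dX_i/(r-\xi_i)$ is closed, because $\xi_i$ is a function of $X_i$. By (14) and (15), the sum of these forms is $Q\,(r\,da+db)$. Hence $\partial_aQ=r\,\partial_bQ$, and so
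$$
\partial_aF=r\,\partial_bF \tag{16}
$$
identically in $r$. Iterating, we get $\partial_a^5F=r^5\partial_b^5F$. The left side has degree at most four in $r$, so $\partial_b^5F=0$.

Thus $F(r;a_0,b)$ is a polynomial in $(r,b)$, and we can write it as $G(r,a_0r+b)$ with $G$ a polynomial in two variables. The analytic function $F(r;a,b)-G(r,ar+b)$ satisfies (16) and vanishes for $a=a_0$. All its derivatives then vanish for $a=a_0$, and hence
$$
F(r;a,b)=G(r,ar+b).
$$

Let $G_1$ and $G_2$ be the partial derivatives of $G$. The residue of $Q$ at $\xi_i$ is $c_i$, so $1/c_i=\partial_rF(\xi_i;a,b)$. By (13) and (14),
$$
\frac{d\eta_i}{dX_i}-a\frac{d\xi_i}{dX_i}=G_1(\xi_i,\eta_i)+aG_2(\xi_i,\eta_i).
$$
By (14), $a$ and $X_i$ are independent local coordinates. Comparing the coefficients of $a$, we obtain
$$
d\xi_i/dX_i=-G_2(\xi_i,\eta_i).
$$

Now $X_1=\gamma_1(s)$ and $X_3=-\gamma_1(\sigma)$. So the cases $i=1$ and $i=3$ give
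$$
\dot\xi=-\dot\gamma_1\,G_2(\xi,\eta)\qquad\text{and}\qquad\dot\xi=\dot\gamma_1\,G_2(\xi,\eta),
$$
each on some subinterval of $J$. These are identities between meromorphic functions, so both hold on all of $J$. Adding them gives $\dot\xi\equiv0$, a contradiction. $\square$

**Proof of Theorem 3.** *Proof of* (a): By Theorem 2(a), the common CMS of the two models is $\mathscr S$. Hence $\tilde{\mathscr S}\supset\mathscr S$, and neither curve is planar.

Put $\alpha=m\nu$ and $\tilde\alpha=\tilde m\tilde\nu$. Since $g$ is not constant, $\alpha$ is not a multiple of $\nu$. By (4), $\alpha*\tilde\nu=\nu*\tilde\alpha$. In other words, the signed measure
$$
\omega=\alpha\otimes\tilde\nu-\nu\otimes\tilde\alpha
$$
on $\mathscr C\times\tilde{\mathscr C}$ has image zero under the map $(\mathbf z,\mathbf u)\mapsto\mathbf z+\mathbf u$.

Since $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$ have densities, the conclusion of Lemma 3 holds on a Borel set $\Omega\subset\mathscr C\times\tilde{\mathscr C}$ of full $\nu\otimes\tilde\nu$-measure. Since $\mathscr C$ is not a coil, the first alternative of (10) means that the two pairs of points are equal.

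Suppose that $\tilde{\mathscr C}$ is not a translate of $\mathscr C$. Then no pair in $\Omega$ has the same sum as a different pair in $\mathscr C\times\tilde{\mathscr C}$. Every compact $B\subset\Omega$ is therefore the full inverse image of its image, and $\omega(B)=0$. By regularity $\omega=0$. Integrating out the second variable shows that $\alpha$ is a multiple of $\nu$, which is false.

Hence $\tilde{\mathscr C}=\mathscr C+\mathbf a$ for some $\mathbf a$. Translating $\tilde\nu$ and $\tilde\alpha$ by $-\mathbf a$ preserves the convolution identity, so we may assume that $\tilde{\mathscr C}=\mathscr C$. By (10), the only pairs with the same sum as $(\mathbf z,\mathbf u)\in\Omega$ are now $(\mathbf z,\mathbf u)$ and $(\mathbf u,\mathbf z)$.

Denote the interchange of the two coordinates by a superscript $T$. Replacing $\Omega$ by $\Omega\cup\Omega^T$, we may take it symmetric. The symmetric measure $\omega^*=\omega+\omega^T$ is concentrated on $\Omega$, and it vanishes on every symmetric compact subset of $\Omega$. For any compact $B\subset\Omega$,
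$$
2\omega^*(B)=\omega^*(B\cup B^T)+\omega^*(B\cap B^T)=0,
$$
and so $\omega^*=0$.

Write $\nu(\psi)=\int\psi\,d\nu$, and similarly for the other measures. Integrating $\psi(\mathbf z)\psi(\mathbf u)$ with respect to $\omega^*$ gives
$$
\alpha(\psi)\,\tilde\nu(\psi)=\nu(\psi)\,\tilde\alpha(\psi) \tag{17}
$$
for every bounded Borel function $\psi$.

If the product of two linear forms vanishes on a real vector space, then one of them vanishes on it. Apply this to the space $\{\psi:\nu(\psi)=0\}$. The form $\alpha$ does not vanish there, because it is not a multiple of $\nu$. Therefore $\tilde\nu$ does, and $\tilde\nu=c\nu$ with $c>0$. Then (17) becomes $\nu(\psi)\{c\alpha(\psi)-\tilde\alpha(\psi)\}=0$ for all $\psi$, so $\tilde\alpha=c\alpha$. This proves (a).

*Proof of* (b): If $\boldsymbol\mu$ is one-to-one, then $y$ is a Borel function of $\boldsymbol\theta$, and so $y=m(\boldsymbol\theta)$ almost surely. By (3), the distribution of $y$ given $\mathbf x$ is the image under $m$ of $e^{\mathbf z'\mathbf x}\nu(d\mathbf z)/L_\nu(\mathbf x)$. The corresponding statement holds in the second model, and by (a) the two images are equal. $\square$

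**Proof of Theorem 4.** By (3), $q$ depends on $\mathbf x$ only through its projection on $\mathscr S$. The conditional distribution function of $y$ is jointly continuous in its argument and in $\mathbf x$, and it is strictly increasing on $I$. Hence $q$ is continuous.

Suppose that $q(\mathbf x+r\mathbf v)=q(\mathbf x)$ for all $\mathbf x$ and $r$, where $\mathbf v\notin\mathscr S^\perp$. Put $w(dy)=\exp\{-\boldsymbol\theta(y)'\Sigma\boldsymbol\theta(y)/2\}P_y(dy)$. Write $w=\int w_b\,\lambda(db)$, where $w_b$ is a probability measure on
$$
E_b=\{y\in I:\mathbf v'\boldsymbol\theta(y)=b\}.
$$
For every $\mathbf x$ and $r$, the definition of $q$ gives
$$
\int\{1(y\le q(\mathbf x))-\kappa\}\,e^{\boldsymbol\theta(y)'(\mathbf x+r\mathbf v)}\,w(dy)=0 .
$$
As in Lemma 1, it follows that for almost every $b$ and all rational $\mathbf x$,
$$
\int\{1(y\le q(\mathbf x))-\kappa\}\,e^{\boldsymbol\theta(y)'\mathbf x}\,w_b(dy)=0. \tag{18}
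$$

Since $\mathbf v'\boldsymbol\theta$ is not almost surely constant, we can choose such a $b$ different from $\mathbf v'\boldsymbol\theta(q(\mathbf 0))$. Then $E_b$ misses a neighborhood of $q(\mathbf 0)$. For $\mathbf x$ near $\mathbf 0$ we may therefore replace $q(\mathbf x)$ by $q(\mathbf 0)$ in (18). The resulting integral is analytic in $\mathbf x$, so it vanishes identically.

Hence the signed measure $\{1(y\le q(\mathbf 0))-\kappa\}\,w_b(dy)$ has image zero under $\boldsymbol\theta$. Since $\boldsymbol\theta$ is one-to-one, the measure itself is zero. This is impossible, because the factor in braces never vanishes. $\square$
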